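# Exact Rates for Tuning the Regularizer of Langevin Gradient Descent under an Iteration Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much computation is saved by tuning the regularizer of Langevin Gradient Descent (LGD). The true prior is the optimal regularizer in the limit of infinitely many iterations, but we show that it is polynomially suboptimal for a budget of $K$ iterations. For linear regression, an explicit task-independent correction of the prior gives excess Bayes risk $O(K^{-4/5})$, assuming only strong log-concavity and a Lipschitz score. For smooth separable priors, excess risk $\epsilon$ takes $\tilde O(d^{1/4}\epsilon^{-5/4})$ iterations, against $\tilde O(d^{1/2}\epsilon^{-3/2})$ from the best existing analysis. We prove matching lower bounds in $K$ for one-dimensional tasks and learning rates below a constant. For every non-Gaussian prior, the true prior has rate exactly $K^{-2/3}$, and no regularizer improves on $K^{-4/5}$. For logistic regression, no regularizer improves on $K^{-2/3}$, whatever the prior. The lower bounds come from identities that all Bayes rules satisfy and LGD violates.

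## 1 Introduction

A regularizer is usually understood as a description of the tasks we expect to see. When it is used inside an iterative algorithm with a finite budget, it also affects the numerical error. Tuning on validation loss is free to exploit both roles.

Goyal, Rongali, Ray and Póczos [1] propose the LGD algorithm, which makes the updates
$$w_{k+1}=w_k-\eta\big(\nabla\ell(w_k)+r(w_k)\big)+\sqrt{2\eta}\,\xi_k \tag{1}$$
and averages the predictions of the final iterates. The training loss $\ell$ belongs to the task. The regularizer gradient $r$ and the learning rate $\eta$ are shared by all tasks and are meta-learned. They prove that LGD approaches the Bayes risk when $-r$ is the score of the true prior. In their experiments, however, a learned regularizer can beat the true prior at the same number of iterations.

This raises a question: **what is the best risk that any shared regularizer can achieve in $K$ iterations?** We obtain the following rates for the excess Bayes risk.

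| Tasks | True prior | Best regularizer |
|---|---|---|
| Linear regression, Gaussian prior | $K^{-1}$ | $K^{-1}$ |
| Linear regression, any non-Gaussian prior | $K^{-2/3}$ | $K^{-4/5}$ |
| Logistic regression, any prior | $K^{-2/3}$ | $K^{-2/3}$ |

All priors here are strongly log-concave with Lipschitz score. The upper bounds hold in every dimension. The lower bounds hold in dimension one, for learning rates below a constant that does not depend on $K$.

Section 2 gives background and Section 3 fixes the setting. We prove the upper bounds in Section 4 and the lower bounds in Section 5.

### 1.1 Summary of Contributions and Technical Novelty

1. **A Regularizer that Beats the True Prior.** For a prior $e^{-V}$, we use $V-\frac\eta4\Delta V$, with the Laplacian slightly smoothed. This reduces the prediction bias to $O(\eta^2)$ for all linear regression tasks at once (Theorem 4.1). No third derivative of $V$ is needed. The resulting rate $K^{-4/5}$ compares with the rate $K^{-1/2}$ given by the iteration bounds of [1].

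2. **Dependence on Dimension.** For smooth separable priors, including all three used in [1], the bias is $O(\eta^2\sqrt d)$ for every design of bounded operator norm (Theorem 4.2).

3. **A Lower Bound for All Regularizers in Regression.** Posterior means solve Burgers' equation whatever the prior. We show that LGD cannot match a non-Gaussian Bayes rule to accuracy $o(\eta^2)$ without contradicting this equation (Theorem 5.3). The regularizer may depend on $\eta$, and its curvature may oscillate at any scale.

4. **A Lower Bound for All Regularizers in Classification.** In logistic regression, LGD violates exchangeability already at order $\eta$, so tuning cannot improve the exponent (Theorem 5.4).

### 1.2 Related Work

Work on data-driven tuning [1, 2, 3] bounds the number of tasks needed to compete with the best hyperparameter. We study how good that hyperparameter is. Our lower bounds therefore apply to any meta-learner, with any number of tasks. Closest in spirit is Liu [4], who asks whether one penalty can reproduce posterior means at two noise levels by minimization.

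The guarantees of [1] rest on Durmus and Moulines [5]. Pedrotti and Whalley [6] recently proved the sharp Wasserstein bias $O(\eta\sqrt d)$ for the unadjusted Langevin algorithm. Combined with Proposition 2.1, this gives $\tilde O(d^{1/2}\epsilon^{-3/2})$ iterations for LGD with the true prior. The factor $\sqrt d$ can occur in the bias of the mean itself [7, 8].

For smooth potentials, expansions of the stationary bias are classical [9, 10], and we use the Poisson equation method of [10]. The first-order term is made explicit in [7]. The idea of absorbing it into a modified potential and a change of variables goes back to lattice field theory [11], and is developed for numerical integrators in [12, 13]. The change of variables in Theorem 4.2 is, to first order, the inverse of a postprocessor of Vilmart [13].

The exponents $2/3$ and $4/5$ are the usual ones for first- and second-order integrators [14]. Changing the integrator is a known way to reduce bias [15, 16]. We keep the update (1) fixed and do not claim that it is the fastest sampler. Our contributions are the exact limits of a task-independent modification, the second-order bound under a Lipschitz gradient alone, and the dimension bound.

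## 2 Background

### 2.1 Langevin Algorithms

**Assumption 1.** $U\in C^{1,1}(\mathbb R^d)$ satisfies $\alpha_0I\preceq\nabla^2U\preceq\Lambda I$ almost everywhere, and $\eta\le1/\Lambda$.

Write $F=\nabla U$, $H=\nabla^2U$ and $\pi\propto e^{-U}$. The Unadjusted Langevin Algorithm (ULA) is
$$w_0=0,\qquad w_{k+1}=w_k-\eta F(w_k)+\sqrt{2\eta}\,\xi_k,\qquad \xi_k\sim\mathcal N(0,I).$$
For a burn-in $0\le B<K$, put $\hat g=\frac1{K-B}\sum_{k=B+1}^Kg(w_k)$.

The map $w\mapsto w-\eta F(w)$ is a $(1-\alpha_0\eta)$-contraction. Hence ULA has a unique stationary law $\mu$. It satisfies $\mu(F)=0$ and $\mu(|w-w_{\min}|^2)\le2d/\alpha_0$, where $w_{\min}$ minimizes $U$. Each iterate is a $\sqrt{2/\alpha_0}$-Lipschitz function of the noise. So if $w_{\min}$ stays in a bounded set, the iterates and $\mu$ have uniformly bounded exponential moments.

**Proposition 2.1.** *Let Assumption 1 hold and let $g$ be 1-Lipschitz.*

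1. $|\mathbb E\hat g-\mu(g)|\le\mu(|w|)\min\{e^{-\alpha_0\eta B},(\alpha_0\eta K)^{-1}\}$.
2. *If $B\le K/2$, then $\|\hat g-\mathbb E\hat g\|_{L^4}^2\le C/(\alpha_0^2\eta K)$ for a universal $C$.*
3. *If $d=1$, $g'\ge0$ and $\mathbb Eg'(w_k)\ge\gamma$ for all $k$, then*
$$\operatorname{Var}\hat g\ge\frac{\gamma^2(1-e^{-\Lambda\eta K/2})^2}{2\Lambda^2\eta K}.$$

We write $f=O_*(\delta)$ if $|f(w)|\le C\delta(1+|w|)^p$, with $C,p$ independent of $\eta$ and $U$.

**Proposition 2.2.** *The following hold uniformly over all $U$ that satisfy Assumption 1 with $w_{\min}$ in a fixed bounded set. Constants may depend on $d$.*

1. *For continuous $g=O_*(1)$, we have $\mu(g)-\pi(g)=O(\eta)$.*
2. *If $d=1$ and $g$ is 1-Lipschitz, then $\mu(g)-\pi(g)=\frac\eta4\operatorname{Cov}_\pi(g,F^2-2H)+O(\eta^{3/2})$.*
3. $\mu(w)-\pi(w)=-\frac\eta4\operatorname{Cov}_\pi(w,\Delta U)+O(\eta^2)$.

*By translation, part 3 needs no restriction on $w_{\min}$.*

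Both propositions are proved in Appendix A.

### 2.2 Posterior Means and Burgers' Equation

Let $\nu$ be a prior on $\mathbb R$. For $a>0$, put $Z(a,z)=\int e^{zw-aw^2/2}\,\nu(dw)$. The corresponding posterior mean is $m=\partial_z\log Z$. Since $\partial_aZ=-\frac12\partial_z^2Z$, the Cole–Hopf transformation [17] gives
$$\partial_am+\tfrac12\partial_z(m^2)+\tfrac12\partial_z^2m=0. \tag{2}$$
The linearization of (2) at $m$ is
$$\mathcal Bf=\partial_af+\partial_z(mf)+\tfrac12\partial_z^2f.$$
Apply (2) to the prior $e^{t\varphi}\nu$ and differentiate at $t=0$. This shows that posterior covariances satisfy
$$\mathcal B\operatorname{Cov}(w,\varphi)=0\quad\text{for every bounded }\varphi\text{ independent of }(a,z). \tag{3}$$

## 3 Problem Setting and Notation

Each task draws $w^*$ from a prior proportional to $e^{-V}$. Independently of $w^*$, it draws training inputs $X\in\mathbb R^{n\times d}$ and a validation input $x_v$. One validation input suffices because the validation loss is an average.

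**Assumption 2.** $V\in C^{1,1}$ and $\alpha I\preceq\nabla^2V\preceq\beta I$ almost everywhere, with $\alpha>0$. Almost surely, $\|X^\top X\|_{op}\le L$ and $|x_v|\le1$.

We consider two well-specified models. In both, $\ell$ is the negative log-likelihood of the training data, and LGD runs (1) from $0$ and predicts $\hat g$.

- **Linear regression.** An input $x$ has label $x\cdot w^*+\mathcal N(0,1)$. Thus $\ell(w)=\frac12|y-Xw|^2$ and $g(w)=x_v\cdot w$. The validation loss is the squared loss.
- **Logistic regression.** An input $x$ has label $y\in\{\pm1\}$ with probability $\sigma(yx\cdot w^*)$, where $\sigma(t)=1/(1+e^{-t})$. Here $g(w)=\sigma(x_v\cdot w)$, and the validation loss is the log loss.

Let $\pi^*\propto e^{-\ell-V}$ be the true posterior. The Bayes prediction is $\pi^*(g)$. In linear regression, the excess risk is $\mathcal E=\mathbb E(\hat g-\pi^*(g))^2$. In logistic regression it is an expected Bernoulli relative entropy, so
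$$2\,\mathbb E(\hat g-\pi^*(g))^2\le\mathcal E\le\mathbb E\frac{(\hat g-\pi^*(g))^2}{\hat g(1-\hat g)}. \tag{4}$$

Fix any constants $0<\alpha_0\le\alpha/2$ and $\beta_0\ge2\beta+|\nabla V(0)|+1$. The admissible regularizers form the nonparametric class
$$\mathcal R=\{r=\nabla R:\ R\in C^{1,1},\ \alpha_0I\preceq\nabla^2R\preceq\beta_0I,\ |r(0)|\le\beta_0\}.$$
Then $U=\ell+R$ satisfies Assumption 1 with $\Lambda=\beta_0+L$.

Given a cap $\eta_0\le1/\Lambda$, define
$$\mathcal E_K^{\rm true}=\inf_{\eta\le\eta_0,\ B<K}\mathcal E(\nabla V,\eta,B),\qquad \mathcal E_K^{\rm tuned}=\inf_{r\in\mathcal R,\ \eta\le\eta_0,\ B<K}\mathcal E(r,\eta,B).$$

## 4 Langevin Gradient Descent with a Corrected Regularizer

By Proposition 2.2(3), the stationary mean of ULA behaves as if the potential were $U+\frac\eta4\Delta U$. In linear regression, $\Delta\ell$ is constant in $w$. The distortion therefore involves only the regularizer, and can be undone before the task is seen. Below, $e^{t\Delta}$ denotes convolution with $\mathcal N(0,2tI)$.

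**Theorem 4.1.** *Let Assumption 2 hold, put $\vartheta=\beta d/\alpha$, and define*
$$R_\eta=V-\tfrac\eta4\,e^{\vartheta\eta\Delta}\Delta V.$$
*For small $\eta$ we have $\nabla R_\eta\in\mathcal R$. On every linear regression task, LGD with this regularizer satisfies*
$$|\mu(w)-\pi^*(w)|\le C(d,\alpha,\beta,L)\,\eta^2.$$
*Consequently $\mathcal E_K^{\rm tuned}=O(K^{-4/5})$ for linear regression. In both models $\mathcal E_K^{\rm true}=O(K^{-2/3})$, and this improves to $O(1/K)$ for linear regression with a Gaussian prior.*

*Proof.* Let $h=\Delta V$, so that $\|h\|_\infty\le\beta d$. Differentiating the Gaussian kernel gives $|\nabla e^{t\Delta}h|\le\|h\|_\infty/\sqrt t$ and $\|\nabla^2e^{t\Delta}h\|_{op}\le\|h\|_\infty/t$. Thus $R_\eta-V$ has gradient $O(\sqrt\eta)$ and Hessian of norm at most $\alpha/4$. This proves admissibility.

Adding a small bounded function $\delta$ to a strongly convex potential changes its Gibbs mean by $-\operatorname{Cov}(w,\delta)+O(\|\delta\|_\infty^2)$. By Proposition 2.2(3), $\mu(w)$ is therefore within $O(\eta^2)$ of the Gibbs mean of
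$$\ell+R_\eta+\tfrac\eta4\Delta R_\eta=\ell+V+\delta,\qquad \delta=\tfrac\eta4(I-e^{\vartheta\eta\Delta})h-\tfrac{\eta^2}{16}\Delta e^{\vartheta\eta\Delta}h.$$
We have $\|\delta\|_\infty=O(\eta)$. We also have $\delta=\eta^2\Delta\psi$ for the uniformly bounded function
$$\psi=-\frac1{4\eta}\int_0^{\vartheta\eta}e^{t\Delta}h\,dt-\frac1{16}e^{\vartheta\eta\Delta}h.$$
Two integrations by parts give
$$\operatorname{Cov}_{\pi^*}(w,\delta)=\eta^2\int\psi\,\Delta\big((w-\pi^*(w))\pi^*\big)\,dw=O(\eta^2),$$
since only two derivatives of $\ell+V$ occur. This proves the bias bound.

Now take $B=\lfloor K/2\rfloor$. If the stationary bias is $O(\eta^p)$ uniformly over tasks, Proposition 2.1 gives
$$\mathcal E\le C\big(\eta^{2p}+(\eta K)^{-1}+e^{-\alpha_0\eta K}\big). \tag{5}$$
For linear regression, this uses that $\mu(|w|)\le C(1+|X^\top y|)$ is square integrable over tasks. For logistic regression, apply Cauchy–Schwarz to (4). By convexity, $1/(\hat g(1-\hat g))$ is at most an average of the variables $4e^{|w_k|}$, which are bounded in $L^2$.

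For $R_\eta$, take $p=2$ and $\eta\asymp K^{-1/5}$. For the true prior, Proposition 2.2 allows $p=1$, and we take $\eta\asymp K^{-1/3}$. If $U$ is quadratic, then $\mu(F)=0$ forces $\mu(w)=\pi(w)$. The first term of (5) is then absent, and we take $\eta=\eta_0$. ∎

For smooth priors, we can drop the smoothing and control the dimension.

**Theorem 4.2.** *Let Assumption 2 hold. Suppose $V$ is a quadratic function plus $\sum_i\phi_i(w_i)$, where $\phi_i\in C^5$ and $|\phi_i^{(j)}|\le\Gamma$ for $j=3,4,5$. There are $c_0,C>0$, depending only on $\alpha,\beta,L,\Gamma$, with the following property. For $\eta\le c_0$ and $r=\nabla(V-\frac\eta4\Delta V)$, every linear regression task satisfies*
$$|\mu(w)-\pi^*(w)|\le C\eta^2\sqrt d.$$
*With a suitable $\eta$ and $B=\lfloor K/2\rfloor$, excess risk $\epsilon\in(0,1)$ is reached within*
$$K=C\Big(\frac d\epsilon\Big)^{1/4}\Big(\frac1\epsilon+\log\big(d+\mathbb E|w^*|^2\big)\Big)$$
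*iterations.*

*Proof.* In this proof, $F$ and $H$ are the gradient and Hessian of $\ell+V$, and $\pi=\pi^*$. Put
$$N=\nabla\Delta V=(\phi_i''')_i,\qquad F_c=F-cN,\qquad S_c=\mathrm{id}+cF.$$
LGD has drift $F_{\eta/4}$. For small $\eta$, its transition kernel $P$ contracts the Wasserstein distance $W_1$ by the factor $1-\alpha\eta/2$. The law $\rho=(S_{\eta/4})_\#\pi$ has the same mean as $\pi$, because $\pi(F)=0$. It therefore suffices to show
$$W_1(\rho,\rho P)\le C\eta^3\sqrt d. \tag{6}$$

For $0\le t\le\eta$, let $c=t/2-\eta/4$ and define
$$\Phi_t=S_{\eta/4}-tF_c\circ S_c,\qquad Y_t=\Phi_t(x)+\sqrt{2t}\,\xi,$$
where $x\sim\pi$ and $\xi\sim\mathcal N(0,I)$ are independent. Then $Y_0\sim\rho$ and $Y_\eta\sim\rho P$. The Jacobian of $\Phi_t$ is
$$J=I+\tfrac\eta4H-t\,DF_c(S_c)(I+cH).$$
Both $J$ and $M=J^{-1}$ are within $C\eta$ of $I$ in operator norm.

Let $f$ be smooth and 1-Lipschitz with bounded Hessian. Then $\Delta f(Y_t)=\sum_{i,k}M_{ki}\,\partial_{x_k}[\partial_if(Y_t)]$. Integrating by parts in $x$, and using $\partial_kJ_{pq}=\partial_qJ_{pk}$, we obtain
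$$\frac d{dt}\mathbb Ef(Y_t)=\mathbb E\big[\nabla f(Y_t)\cdot\big(\partial_t\Phi_t+M^\top(F+\zeta)\big)\big],\qquad \zeta_q=\operatorname{tr}(M\partial_qJ). \tag{7}$$

Write $\approx$ for equality up to a vector of $L^2(\pi)$ norm at most $C\eta^2\sqrt d$. Integration by parts gives $\mathbb EF_i^2=\mathbb EH_{ii}\le C$ and $\mathbb EF_i^4=3\mathbb E[F_i^2H_{ii}]\le C$. By separability, the $i$th entries of
$$F(S_c)-F-cHF,\qquad (H(S_c)-H)F,\qquad N(S_c)-N$$
are bounded by $\Gamma c^2F_i^2$, $\Gamma|c|F_i^2$ and $\Gamma|cF_i|$, respectively. It follows that
$$\partial_t\Phi_t=-F_c(S_c)-\tfrac t2\big(DF_c(S_c)F-N(S_c)\big)\approx-F-(t-\tfrac\eta4)(HF-N),$$
$$M^\top F\approx F-(J^\top-I)F\approx F+(t-\tfrac\eta4)HF.$$
Differentiating $J$ gives
$$\begin{aligned}\zeta_q={}&\tfrac\eta4\phi_q'''M_{qq}-tc\,\phi_q'''\,[M\,DF_c(S_c)]_{qq}\\&-t\sum_p(I+cH)_{pq}\,(\phi_p'''-c\phi_p^{(5)})\big((S_c)_p\big)\,[(I+cH)M]_{pp}.\end{aligned}$$
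Diagonal entries are bounded by the operator norm, so $M^\top\zeta\approx\zeta\approx-(t-\frac\eta4)N$.

The three leading terms in (7) cancel. Integrating over $t$ proves (6), and hence $W_1(\mu,\rho)\le C\eta^2\sqrt d$.

In particular, $\mu(|w|)\le\pi(|w|)+C\sqrt d$. Averaged over tasks, $\pi(|w|^2)$ equals $\mathbb E|w^*|^2$. Proposition 2.1, with convexity constant $\alpha/2$, now gives
$$\mathcal E\le C\big(d\eta^4+(\eta K)^{-1}+(d+\mathbb E|w^*|^2)e^{-\alpha\eta K/2}\big).$$
Take $\eta$ to be a small multiple of $(\epsilon/d)^{1/4}$. ∎

**Remark 4.3.** Both corrections are determined by $V$ and $\eta$. Applying them to a parametric family of priors adds no hyperparameter and no evaluation of the training loss gradient.

## 5 Lower Bounds on Tuning

Throughout this section, Assumption 2 and the following assumption hold.

**Assumption 3.** $d=1$ and $n\ge1$. The inputs $x_1,\dots,x_n,x_v$ are i.i.d., and their law dominates a positive multiple of Lebesgue measure on an interval $\mathcal I$.

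After shrinking $\mathcal I$, and reflecting $w$ and the inputs if necessary, we may take $\mathcal I\subset(0,\infty)$ compact. In each model we fix a compact box $\Omega$ of tasks, on which the task distribution dominates a positive multiple of Lebesgue measure.

- In linear regression, the training data enter only through $a=\sum_ix_i^2$ and $z=\sum_ix_iy_i$. Given $a>0$, the variable $z$ has a continuous positive density. So a box $\Omega$ exists in the $(a,z)$ plane. The validation input contributes only a factor $\mathbb Ex_v^2$, and we take $g(w)=w$.
- In logistic regression, we take $\Omega=\mathcal I^{n+1}$, with all training labels equal to $+1$.

We first reduce lower bounds on the risk to lower bounds on the stationary bias.

**Lemma 5.1.** *Suppose $\pi^*(g)$ is not identically $g(0)$ on $\Omega$. Then $\mathcal E\ge c/K$ for all hyperparameters. If moreover $\|\mu(g)-\pi^*(g)\|_{L^2(\Omega)}\ge c_1\eta^p$, then $\mathcal E\ge c'K^{-2p/(2p+1)}$. The constants do not depend on $r,\eta,B,K$.*

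*Proof.* On $\Omega$, the iterates have uniformly bounded moments. Summing (1) gives $\mathbb E|w_k|\le C\eta K+\sqrt{2\eta K}$. If $\eta K\le\kappa$ for a small constant $\kappa$, then $\hat g$ is close to $g(0)$, so $\mathcal E\ge c$.

If $\eta K>\kappa$, Proposition 2.1(3) gives $\mathcal E\ge c/(\eta K)$. Proposition 2.1(1) then gives
$$c_1^2\eta^{2p}\le C\mathcal E+C(\eta K)^{-2}\le C'\mathcal E.$$
Finally, $\max\{\eta^{2p},(\eta K)^{-1}\}\ge K^{-2p/(2p+1)}$. ∎

### 5.1 Lower Bounds for Regression

In this subsection, expectations are under the true posterior $\pi\propto e^{zw-aw^2/2-V}$, whose mean is $m(a,z)$. Put $v=w-m$, and let $\tau(w)=\pi(w)^{-1}\int_w^\infty v\pi$ be the Stein kernel of $\pi$. With $F=aw-z+V'$ and $H=F'$, it satisfies
$$\tau'=F\tau-v,\qquad\tau''-F\tau'=H\tau-1,\qquad\frac1{a+\beta}\le\tau\le\frac1{a+\alpha}. \tag{8}$$
For the inequalities, write $\tau=\int_0^\infty\partial_wP_tw\,dt$, where $P_t$ is the Langevin semigroup. Synchronous coupling bounds the integrand between $e^{-(a+\beta)t}$ and $e^{-(a+\alpha)t}$.

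The next proposition identifies the second-order error along any sequence of regularizers converging to $V'$. The functions $q_0,q_1$ absorb the effect of oscillations in their derivatives.

**Proposition 5.2.** *Let $\eta_j\to0$, and let $r_j=R_j'\in\mathcal R$ converge locally uniformly to $V'$. Let $\bar m_j(a,z)$ be the stationary mean of LGD with hyperparameters $(r_j,\eta_j)$. Let $\tilde m_j(a,z)$ be the exact posterior mean for the prior proportional to $\exp(-R_j-\frac{\eta_j}4r_j')$. Along a subsequence, $(\bar m_j-\tilde m_j)/\eta_j^2$ converges pointwise and boundedly on $\Omega$ to*
$$Q=-\frac1{32}\int V''(v\pi)''\,dw+\operatorname{Cov}(w,q_0)-\frac a8\operatorname{Cov}(w,V'')+\mathbb E\Big[\tau'\Big(\frac{aV''}6+q_1\Big)\Big], \tag{9}$$
*where $q_0,q_1\in L^\infty(\mathbb R)$ do not depend on $(a,z)$.*

*Proof.* See Appendix B. ∎

**Theorem 5.3.** *Consider linear regression. For every prior, $\mathcal E_K^{\rm tuned}\ge c/K$. If the prior is not Gaussian, there are $\eta_0,c>0$ such that for all $K$,*
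$$\mathcal E_K^{\rm true}\ge cK^{-2/3},\qquad\mathcal E_K^{\rm tuned}\ge cK^{-4/5}.$$

*Proof.* Since $\partial_zm>0$, Lemma 5.1 applies and gives the first claim. It remains to bound the stationary bias below by $c\eta$ for the true prior, and by $c\eta^2$ for every regularizer.

**Step 1: a criterion for Gaussianity.** Put $A(a,z)=\mathbb EV''$, so that $\partial_zA=\operatorname{Cov}(w,V'')$. For a function on the half-plane $\{a>0\}$, write $f^\lambda(a,z)=f(\lambda a,\lambda z)$.

As $\lambda\to\infty$, the posterior at $(\lambda a,\lambda z)$ has mode $z/a+O(1/\lambda)$. Its density is at most $C\sqrt\lambda\,e^{-c\lambda(w-z/a)^2}$, locally uniformly in $(a,z)$. Hence $m^\lambda$ is locally bounded. By Lebesgue differentiation, $A^\lambda\to V''(z/a)$ boundedly and almost everywhere. We conclude:
$$\text{if }\partial_zA^\lambda\to0\text{ in distributions, then }V''\text{ is constant.} \tag{10}$$

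**Step 2: the true prior.** By Proposition 2.2(3), the bias is $-\frac\eta4\partial_zA+O(\eta^2)$. The function $\partial_zA$ is real analytic on $\{a>0\}$. By (10), it cannot vanish identically on $\Omega$. So for small $\eta$ the bias has $L^2(\Omega)$ norm at least $c\eta$.

**Step 3: a better regularizer forces $\mathcal BQ=0$.** Suppose no bound $c\eta^2$ holds uniformly over $\mathcal R$ for small $\eta$. Then there are $\eta_j\to0$ and $r_j\in\mathcal R$ with $\|\bar m_j-m\|_{L^2(\Omega)}=o(\eta_j^2)$.

By Arzelà–Ascoli, we may assume that $r_j\to r_\infty$ locally uniformly. By Proposition 2.2(1), the exact posterior mean for $r_\infty$ equals $m$ on $\Omega$. For fixed $a$, the two Laplace transforms $Z(a,\cdot)$ are then proportional on an interval. Hence $r_\infty=V'$.

Along a subsequence, Proposition 5.2 gives
$$D_j:=(\tilde m_j-m)/\eta_j^2\to-Q\quad\text{in }L^2(\Omega).$$
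Both $\tilde m_j$ and $m$ solve (2). Subtracting the two equations,
$$\partial_aD_j+\tfrac12\partial_z\big((\tilde m_j+m)D_j\big)+\tfrac12\partial_z^2D_j=0.$$
Passing to the limit in distributions gives $\mathcal BQ=0$ in the interior of $\Omega$.

Formula (9) defines a real analytic function on all of $\{a>0\}$. For its last term this follows from
$$\mathbb E[\tau'q]=\operatorname{Cov}\Big(w,\int_0^wFq\Big)-\operatorname{Cov}(w,q),$$
since $F$ is affine in $(a,z)$. Thus $\mathcal BQ=0$ on the whole half-plane.

**Step 4: contradiction at large $a$.** By (3), $\mathcal B$ annihilates the second term of (9). It also annihilates the first, which is a locally bounded limit of functions $-\frac1{32}\operatorname{Cov}(w,\varphi'')$, with $\varphi$ a mollification of $V''$. Moreover, (3) gives $\mathcal B(a\,\partial_zA)=\partial_zA$. Writing $Y$ for the last term of (9), we obtain
$$\partial_zA=8\,\mathcal BY. \tag{11}$$

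By (8) and integration by parts,
$$\mathbb E[\tau'^2]=\mathbb E\big[(\tau-1/a)(1-H\tau)\big]\le\frac\beta{a^2}\cdot\frac\beta a.$$
Hence $|Y|\le Ca^{-1/2}$ for $a\ge1$, uniformly in $z$. Rescaling (11) gives
$$\partial_zA^\lambda=8\Big(\partial_aY^\lambda+\partial_z(m^\lambda Y^\lambda)+\frac1{2\lambda}\partial_z^2Y^\lambda\Big),$$
which tends to zero in distributions. By (10) the prior is Gaussian, a contradiction. ∎

### 5.2 Lower Bounds for Classification

For logistic regression, the identity we use is exchangeability: the joint probability of two labels does not depend on which is observed first.

**Theorem 5.4.** *Consider logistic regression. For every prior, there are $\eta_0,c>0$ such that $\mathcal E_K^{\rm tuned}\ge cK^{-2/3}$ for all $K$.*

*Proof.* On $\Omega$, write $s=x_1$, $t=x_v$ and $\ell_s(w)=-\log\sigma(sw)$. Put $W=R+\sum_{i\ge2}\ell_{x_i}$. Let $\mathbb E_{s,t}$ denote expectation under the density proportional to $e^{-W-\ell_s-\ell_t}$.

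The exact posterior prediction for the regularizer $R$ is $p_R(s,t)=\mathbb E_{s,0}\,\sigma(tw)$. Define
$$\mathcal Cf(s,t,u)=f(s,t)+f(t,u)+f(u,s)-f(t,s)-f(u,t)-f(s,u).$$
The operator $\mathcal C$ annihilates symmetric functions and functions of one argument. Since
$$\log p_R(s,t)=\log\int e^{-W-\ell_s-\ell_t}-\log\int e^{-W-\ell_s},$$
we have $\mathcal C\log p_R=0$ for every $R$.

Let $\bar p(s,t)$ be the stationary prediction of LGD. Put $F=W'+\ell_s'$ and $\Psi=F^2-2F'$. All predictions are bounded away from zero on $\Omega$, so Proposition 2.2(2) gives
$$\log\bar p=\log p_R+\tfrac\eta4\big(\mathbb E_{s,t}\Psi-\mathbb E_{s,0}\Psi\big)+O(\eta^{3/2}).$$
Integration by parts gives $\mathbb E_{s,t}F'=\mathbb E_{s,t}[F(F+\ell_t')]$. Therefore
$$\mathbb E_{s,t}\Psi=-\mathbb E_{s,t}(W'+\ell_s'+\ell_t')^2+\Theta(s,t),\qquad\Theta(s,t)=\mathbb E_{s,t}[\ell_t'^2].$$
The first term is symmetric in $s,t$. Hence, uniformly over $\mathcal R$,
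$$\mathcal C\log\bar p=\tfrac\eta4\,\mathcal C\Theta+O(\eta^{3/2}). \tag{12}$$

Suppose that $\|\bar p_j-p_V\|_{L^2(\Omega)}=o(\eta_j)$ for some $\eta_j\to0$ and $r_j\in\mathcal R$. The left side of (12) is then $o(\eta_j)$ in $L^2(\mathcal I^{n+2})$. Pass to a locally uniform limit of the $r_j$, and fix $x_2,\dots,x_n$. For the limiting $W$, we get $\mathcal C\Theta=0$ on $\mathcal I^3$.

For complex $s$ with $|\arg s|\le\pi/4$, the function $\sigma(sw)$ is bounded uniformly in real $w$. So $\Theta$ is real analytic on $(0,\infty)^2$. It is also smooth up to the boundary. Consequently $\mathcal C\Theta(s,t,0)=0$ for all $s,t>0$.

On the other hand, $\Theta(s,0)=0$, and
$$2\sigma(sw)=1+\tfrac12sw+O(s^2w^2),\qquad\ell_t'^2=\tfrac14t^2\big(1-tw+O(t^2w^2)\big).$$
With $\varsigma=\operatorname{Var}_{0,0}(w)>0$, this gives $\Theta(s,t)-\Theta(0,t)=-\frac\varsigma8st^3+O((s+t)^5)$. Hence
$$\mathcal C\Theta(s,t,0)=\tfrac\varsigma8\,(s^3t-st^3)+O((s+t)^5).$$
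This is nonzero for $s=2t$ small, a contradiction. So for small $\eta$, the stationary bias is at least $c\eta$ uniformly over $\mathcal R$.

Finally, $\partial_s\partial_tp_V(0,0)$ is one eighth of a variance, and so is positive. By analyticity, $p_V$ is not identically $1/2$ on $\Omega$. Lemma 5.1 with $p=1$ completes the proof. ∎

## 6 Discussion and Future Work

Tuning the regularizer of LGD gains one order of accuracy in linear regression, and in general cannot gain a second. In logistic regression it cannot in general gain any. These results concern discretization bias. We do not claim that they explain the particular experiments of [1], whose authors suggest faster mixing as the cause.

The lower bounds leave several cases open. They are proved for $d=1$, so they do not decide whether coupled or non-gradient drifts can do better in higher dimension, or whether $d^{1/4}$ is optimal. The cap $\eta_0$ comes from compactness, and we do not exclude an exact cancellation at a larger constant learning rate. Theorem 5.3 also uses the variation of the design across tasks, and the best rate for a single fixed design remains open.

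## Appendix A. Bias and Variance of Langevin Algorithms

### A.1 Proof of Proposition 2.1

Coupling with a stationary chain gives $|\mathbb Eg(w_k)-\mu(g)|\le(1-\alpha_0\eta)^k\mu(|w|)$. This bound decreases in $k$, so its average over $B<k\le K$ is at most its average over $1\le k\le K$. Part 1 follows.

Contraction also gives $|\nabla_{\xi_j}\hat g|\le\sqrt{2\eta}/((K-B)\alpha_0\eta)$ for each of the $K$ noise vectors. Gaussian concentration proves part 2.

In dimension one, $\partial w_k/\partial\xi_j\ge\sqrt{2\eta}(1-\Lambda\eta)^{k-1-j}$ for $j<k$. At least half of the averaged indices satisfy $k\ge K/2$, so
$$\sum_j\mathbb E\,\partial_{\xi_j}\hat g\ge\frac{\gamma\sqrt{2\eta}}{2\Lambda\eta}\big(1-e^{-\Lambda\eta K/2}\big).$$
By Bessel's inequality and Gaussian integration by parts, $\operatorname{Var}\hat g\ge\sum_j(\mathbb E\,\partial_{\xi_j}\hat g)^2$. Cauchy–Schwarz gives part 3. ∎

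### A.2 An Exact Identity for the Stationary Bias

Write $\langle\cdot,\cdot\rangle$ for the Lebesgue pairing. The density $\pi$ and its first two derivatives are integrable against every polynomial weight, uniformly in $U$.

**Poisson equation.** Let $P_t$ be the semigroup generated by $\mathcal L=\Delta-F\cdot\nabla$. For $\alpha_0$-strongly convex $U$, the reverse Poincaré inequality [18, Theorem 4.7.2] gives
$$|\nabla P_tg|^2\le\frac{\alpha_0}{e^{2\alpha_0t}-1}P_t(g^2). \tag{13}$$
For $g=O_*(1)$, set $u=\int_0^\infty(P_tg-\pi(g))\,dt$ and $\tau=\nabla u$. We have $P_t(g^2)=O_*(1)$ uniformly in $t$, so
$$\tau=O_*(1),\qquad\Delta u=F\cdot\tau-(g-\pi(g))=O_*(1).$$
Integration by parts gives $\pi(\tau\cdot\nabla\varphi)=\operatorname{Cov}_\pi(g,\varphi)$.

For $d>1$, we first mollify $U$. All bounds below are independent of the mollification, and the conclusions of Proposition 2.2 pass to the limit. For $d=1$, the formula $\tau=\pi^{-1}\int_w^\infty(g-\pi(g))\pi$ transfers the bounds on $\tau$ to the limit. We then work with $U$ itself, and identities hold almost everywhere.

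**Smoothing operators.** Let $G_0,G_1,G_2$ be the Fourier multipliers with symbols $b_i(\eta|\omega|^2)$, where
$$b_0(s)=\frac s{e^s-1},\qquad b_1(s)=\frac{2(1-b_0(s))}s,\qquad b_2(s)=\frac{6(1-b_1(s))}s.$$
Comparing symbols gives
$$e^{\eta\Delta}(G_0-\eta\Delta)=G_0,\qquad G_0-I=\tfrac\eta2\Delta G_1,\qquad G_1-I=\tfrac\eta6\Delta G_2. \tag{14}$$

Each $G_i$ is convolution with an even kernel $k_i$ of integral one, at scale $\sqrt\eta$. The kernel $k_0$ is a Schwartz function. The other two symbols are smooth symbols of order $-2$. A smooth symbol of negative order has a kernel that is integrable against every polynomial weight [19, Chapter VI], and this applies to both $k_i$ and $\nabla k_i$.

Thus, for $f=O_*(1)$,
$$G_if=O_*(1),\qquad\nabla G_if=O_*(\eta^{-1/2}),\qquad\nabla^jG_0f=O_*(\eta^{-j/2}).$$
If also $\nabla\varphi=O_*(1)$, then
$$G_i(\varphi f)=\varphi\,G_if+O_*(\sqrt\eta). \tag{15}$$
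If $\nabla\varphi$ is instead integrable against every polynomial weight, (15) holds with an error $O(\sqrt\eta)$ in every polynomially weighted $L^1$ norm.

**The identity.** Stationarity says that $\mu(\varphi)=\mu\big((e^{\eta\Delta}\varphi)(w-\eta F)\big)$. Take $\varphi=G_0u-\eta\Delta u$. By (14),
$$\mu(\Delta u)=\mu\Big(\int_0^1F\cdot(G_0\tau)(w-t\eta F)\,dt\Big).$$
Substituting the Poisson equation, we obtain
$$\mu(g)-\pi(g)=\mu\Big(F\cdot\tau-\int_0^1F\cdot(G_0\tau)(w-t\eta F)\,dt\Big). \tag{16}$$

### A.3 Proof of Proposition 2.2

**Part 1.** Taylor expansion of (16), together with (14), gives $\mu(g)-\pi(g)=\mu(g_1)+O(\eta)$, where
$$g_1=\tfrac\eta2\big(G_0\nabla\tau[F,F]-F\cdot\nabla G_1\Delta u\big)=O_*(\sqrt\eta).$$
So $\mu(g)-\pi(g)=O(\sqrt\eta)$ for all continuous $g=O_*(1)$. Applying this bound to $g_1/\sqrt\eta$ gives $\mu(g_1)=\pi(g_1)+O(\eta)$. Finally,
$$\pi(g_1)=\tfrac\eta2\Big(-\big\langle G_0\tau,\operatorname{div}(F\otimes F\,\pi)\big\rangle+\big\langle G_1\Delta u,\operatorname{div}(F\pi)\big\rangle\Big)=O(\eta).$$

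**Part 2.** When $d=1$, we have $\tau'=\Delta u=O_*(1)$. The Taylor remainder above improves to $O(\eta^{3/2})$. Part 1 also gives $\mu(g_1)=\pi(g_1)+O(\eta^{3/2})$. By (15),
$$\pi(g_1)=\tfrac\eta2\big\langle\tau',\,G_0(F^2\pi)+G_1((H-F^2)\pi)\big\rangle=\tfrac\eta2\,\pi(\tau'G_1H)+O(\eta^{3/2}).$$
Now $\tau'=F\tau-(g-\pi(g))$. Moving $G_1$ onto $F\tau\pi$ gives
$$\pi(F\tau\,G_1H)=\pi(\tau FH)+O(\sqrt\eta)=\tfrac12\operatorname{Cov}_\pi(g,F^2)+O(\sqrt\eta).$$
Hence, for every continuous $g=O_*(1)$,
$$\mu(g)-\pi(g)=\tfrac\eta4\operatorname{Cov}_\pi(g,F^2-2G_1H)+O(\eta^{3/2}). \tag{17}$$
For Lipschitz $g$, we can remove $G_1$ by moving it onto $(g-\pi(g))\pi$.

**Part 3.** Let $g(w)=e\cdot w$ for a unit vector $e$. Synchronous coupling gives $|\tau|\le1/\alpha_0$. Differentiating the Poisson equation gives $\mathcal L\tau=H\tau-e$, which is bounded. Apply (13) to $\tau=P_1\tau-\int_0^1P_t\mathcal L\tau\,dt$. It follows that $\nabla\tau$ is bounded, and so
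$$\Delta\tau=(\nabla\tau)F+H\tau-e=O_*(1). \tag{18}$$

Expanding (16) to one more order gives
$$\mu(g)-\pi(g)=\tfrac\eta2\mu(f)-\tfrac{\eta^2}6\mu\big(G_0\nabla^2\tau[F,F,F]\big)+\mathrm{rem},$$
where $f=G_0\nabla\tau[F,F]-F\cdot G_1\Delta\tau=O_*(1)$. The remainder involves $\eta^3G_0\nabla^3\tau$, so it is $O(\eta^2)$. When $d=1$, (18) improves this to $O(\eta^{5/2})$. By part 1, replacing $\mu$ by $\pi$ in the second term costs $O(\eta^{5/2})$.

Let $f_0=\nabla\tau[F,F]-F\cdot\Delta\tau=F\cdot e-F\cdot H\tau$. Integration by parts gives
$$\pi(f_0)=-\tfrac12\operatorname{Cov}_\pi(g,|F|^2)=-\tfrac12\operatorname{Cov}_\pi(g,\Delta U).$$
Put $h=\Delta U$, and use (14) to compute $\pi(f-f_0)$. Since $\Delta\tau$ is a gradient, $\Delta\Delta\tau=\nabla\operatorname{div}\Delta\tau$. We find
$$\mu(g)-\pi(g)=-\tfrac\eta4\operatorname{Cov}_\pi(g,h)+\eta^2(S_1+S_2+S_3+S_4)+\mathrm{rem}, \tag{19}$$
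where
$$\begin{aligned}S_1&=-\tfrac14\big\langle G_1\Delta\tau,\operatorname{div}(F\otimes F\,\pi)\big\rangle,&S_2&=\tfrac1{12}\big\langle\operatorname{div}G_2\Delta\tau,(h-|F|^2)\pi\big\rangle,\\S_3&=\tfrac1{2\eta}\big(\mu(f)-\pi(f)\big),&S_4&=-\tfrac16\pi\big(G_0\nabla^2\tau[F,F,F]\big).\end{aligned}$$
The term $S_1$ is bounded by (18), $S_3$ by part 1, and $S_4$ after one integration by parts.

For $S_2$, take the divergence of (18) and use $\operatorname{div}H=\nabla h$:
$$\operatorname{div}\Delta\tau=\operatorname{div}(h\tau)+\psi,\qquad\psi=F\cdot\Delta\tau+2H:\nabla\tau-h\operatorname{div}\tau=O_*(1).$$
Thus
$$12S_2=\big\langle G_2\Delta\tau,\nabla(|F|^2\pi)\big\rangle+\langle G_2\psi,h\pi\rangle+\big\langle\operatorname{div}G_2(h\tau),h\pi\big\rangle. \tag{20}$$
The first two terms are bounded. Since $\nabla k_2$ is odd, the last term equals
$$\frac12\iint h(x)h(y)\,\nabla k_2(x-y)\cdot\big[\tau(y)\pi(x)-\tau(x)\pi(y)\big]\,dx\,dy. \tag{21}$$
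Here $\tau$ is bounded and Lipschitz, and $\nabla\pi$ is integrable. For fixed $x-y$, the bracket therefore has $L^1$ norm at most $C|x-y|$. So (21) is at most $C\int|x||\nabla k_2(x)|\,dx$ in absolute value, which does not depend on $\eta$. This proves part 3. ∎

## Appendix B. Proof of Proposition 5.2

Fix $(a,z)\in\Omega$. Until we pass to the limit, $F,H,\pi,m,v,\tau$ and $\mathbb E$ refer to $U=aw^2/2-zw+R_j$. The two equations in (8) hold for this potential too. We suppress $j$, and all errors are uniform on $\Omega$.

**Step 1: expansion.** Since $H=a+r'$, expanding the exponential in the definition of $\tilde m$ gives
$$\tilde m=m-\tfrac\eta4\mathbb E[vH]+\tfrac{\eta^2}{32}\mathbb E[v(H-\mathbb EH)^2]+O(\eta^3).$$

We next evaluate the terms of (19) for $d=1$. Here $h=H$ and $\psi=F\tau''+H\tau'$.

The bracket in (21) equals $(y-x)\big((\tau'+F\tau)\pi\big)(x)$ plus a second-order Taylor remainder. The remainder contributes $O(\sqrt\eta)$, because $\tau''=O_*(1)$ and $\pi''$ is integrable. So (21) equals $\frac12\mathbb E[(\tau'+F\tau)H\,G_3H]+O(\sqrt\eta)$, where $G_3$ is convolution with $-xk_2'(x)$. This kernel also has integral one.

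By (8) and (15), $f=F-F\tau G_1H+O_*(\sqrt\eta)$, and (17) evaluates $S_3$. Combining these facts with (19) and (20),
$$\begin{aligned}\frac{\bar m-\tilde m}{\eta^2}={}&\mathbb E\big[(2FH-F^3)(\tfrac1{12}G_2-\tfrac14G_1)\tau''\big]-\tfrac16\mathbb E[F^3G_0\tau'']\\&+\tfrac1{12}\mathbb E\big[H\,G_2(F\tau''+H\tau')\big]+\tfrac1{24}\mathbb E\big[(\tau'+F\tau)H\,G_3H\big]\\&+\tfrac18\operatorname{Cov}\big(F-F\tau G_1H,\ F^2-2G_1H\big)\\&-\tfrac1{32}\mathbb E\big[v(H-\mathbb EH)^2\big]+O(\sqrt\eta).\end{aligned} \tag{22}$$

**Step 2: weak limits.** Substitute $\tau''=H\tau+F\tau'-1$ and apply (15). Up to $O(\sqrt\eta)$, (22) becomes a polynomial in expectations of three types:
$$\mathbb E[\varphi],\qquad\mathbb E[\varphi\,G_iH],\qquad\mathbb E[\varphi\,(G_iH)(G_lH)].$$
Here $\varphi$ is a polynomial in $F,\tau,v$, and a smoothing operator may also be the identity. By inspection of (22), the third type occurs linearly with constant coefficients, and only with $\varphi\in\{\tau',F\tau,v\}$. Recall that $F\tau=\tau'+v$.

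As $j\to\infty$, each $\varphi\pi$ converges in $L^1$ to the corresponding function for $V$. Also $G_iH=a+G_ir_j'$, and $G_ir_j'\to V''$ weak-$*$ in $L^\infty$. Along a subsequence, each of the finitely many products $(G_ir_j')(G_lr_j')$ converges weak-$*$ to $V''^2+q_{il}$ for some $q_{il}\in L^\infty$. Neither the subsequence nor $q_{il}$ depends on $(a,z)$.

Consequently, (22) converges boundedly to
$$Q_0+\mathbb E[v\,\tilde q_0]+\mathbb E[\tau'\tilde q_1],$$
where $\tilde q_0,\tilde q_1$ are bounded and independent of $(a,z)$. The term $Q_0$ is the main expression in (22) for the true potential, with every $G_i$ replaced by the identity.

**Step 3: computing $Q_0$.** The terms in $F^3\tau''$ cancel, which leaves
$$\begin{aligned}Q_0={}&-\tfrac14\mathbb E[FH\tau'']+\tfrac1{24}\mathbb E[(3\tau'+F\tau)H^2]\\&+\tfrac18\operatorname{Cov}(F-FH\tau,F^2-2H)-\tfrac1{32}\mathbb E[v(H-\mathbb EH)^2].\end{aligned}$$
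Put
$$I_1=\mathbb E[FH],\quad I_2=\mathbb E[vF^2H],\quad I_3=\mathbb E[vH^2],\quad I_4=\mathbb E[\tau FH^2],\quad I_5=\mathbb E[vH]\,\mathbb EH.$$
The identities $\mathbb E[F\varphi]=\mathbb E\varphi'$ and $\mathbb E[\tau\varphi']=\mathbb E[v\varphi]$ give
$$\mathbb EF^2=\mathbb EH,\qquad\mathbb EF^3=2I_1,\qquad\mathbb E[\tau FH]=\tfrac12\mathbb E[vH],\qquad\mathbb E[\tau F^3H]=\tfrac12I_1+\tfrac34I_2.$$
Using also $\tau''=(H+F^2)\tau-Fv-1$, the four terms of $Q_0$ become
$$\begin{aligned}Q_0={}&-\tfrac14\big(I_4-\tfrac14I_2-\tfrac12I_1\big)+\tfrac1{24}(4I_4-3I_3)\\&+\tfrac18\big(2I_4-\tfrac12I_1-\tfrac34I_2-\tfrac12I_5\big)-\tfrac1{32}(I_3-2I_5)\\={}&-\tfrac1{32}(I_2-I_3-2I_1)-\tfrac1{48}I_3+\tfrac16(I_4-I_3).\end{aligned}$$

Finally, we use $H=a+V''$ and $\mathbb E[\tau'H]=\mathbb E[\tau FH]-\mathbb E[vH]=-\frac12\mathbb E[vV'']$. These give
$$\begin{aligned}I_2-I_3-2I_1&=\int H(v\pi)''\,dw=\int V''(v\pi)''\,dw,\\I_3&=2a\,\mathbb E[vV'']+\mathbb E[vV''^2],\\I_4-I_3&=\mathbb E[\tau'H^2]=-\tfrac a2\mathbb E[vV'']+\mathbb E\big[\tau'(aV''+V''^2)\big].\end{aligned}$$
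This is (9), with $q_0=\tilde q_0-V''^2/48$ and $q_1=\tilde q_1+V''^2/6$. ∎
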